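# Fully Packed, but Ready for What? Rearrangement-Free Grid Storage for Several Retrieval Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage grid that is open on one side can be filled to capacity and emptied without rearrangement, for any given arrival and departure orders, provided that it is three cells wide. This result of Geft, Bekris, and Yu amounts to finding one arrangement that serves two orders. This paper asks how wide a full grid of depth $r\ge2$ must be to serve any $k$ given orders, as is needed when the departure order is one of several known alternatives. We prove that $O(\log^2 r)$ columns suffice for three orders, whereas four orders can require more than $r^{1/3}$. For every $k\ge4$, the worst-case width is $r^{2^{\Theta(k)}}$. In particular, a constant number of orders can defeat every full square grid with more than one cell. For an $m\times m$ grid and a sufficiently large fixed $k$, the number of cells that must be left empty in the worst case is $m^{2-2^{-\Theta(k)}}$. The guaranteed density falls from $1$ to the fully online value $2/3$ at $k=\Theta(\log\log m)$.

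## I. Introduction

Cross-docks, automated garages, and container yards place their loads before retrieval begins, often before the retrieval order is settled. The operator may nevertheless have a short list of possibilities, such as one loading plan for each of a few delivery routes. These plans need not resemble one another. A route driven backwards, for example, reverses its plan.

Geft, Bekris, and Yu [1] analyze the two ends of this range for a grid with $r$ rows and $c$ columns, accessed through its front row. With one known departure order, three columns permit full density without relocations. With no information, the density is limited to $2/3$. Their offline construction treats the reversed arrival order as a second departure order and satisfies both at once. This suggests the question studied here: *how many orders can one fully packed arrangement serve?*

Call a grid *$k$-universal* if, for any $k$ orders of $rc$ loads, some arrangement allows retrieval in each of them without relocations. This covers one arrival order together with $k-1$ alternative departure orders. The result for $k=2$ might suggest that a few more columns pay for each further order, whatever the depth. We show that this fails from $k=4$ on.

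**Contributions.** For $r\ge2$, with logarithms in base 2:

- For three orders, every grid with $c\ge C\log^2r$ is universal, where $C$ is an absolute constant (Theorem 1).
- For four orders, universality requires $c>r^{1/3}$ (Theorem 2). Thus polylogarithmic width is enough if and only if $k\le3$.
- For every $k\ge4$, the condition $c\ge r^{2^{k+1}}$ is sufficient and the condition $c>r^{2^{k/43-9}}$ is necessary (Theorems 3 and 4, Corollary 1). The lower bound is the main result.
- For an $m\times m$ grid and fixed $k\ge344$, the worst case calls for $m^{2-2^{-\Theta(k)}}$ empty cells. Insisting on full capacity instead can force $m^{2-2^{-\Omega(k)}}$ relocations (Theorem 5). The guaranteed density tends to $1$ if $k\le\log\log m-\omega(1)$, and to $2/3$ if $k=\omega(\log\log m)$ (Theorem 5, Proposition 2).

The key insight behind the main lower bound is that there are $k$ orders on $n$ loads for which *every* filled square of side about $n^{2^{-\Omega(k)}}$ contains a blocked load, however the loads are chosen and placed. We have not optimized the constants.

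## II. Related work

The model and the case $k=2$ are due to [1]. The closest subsequent work is by Geft, Zhang, Yu, and Bekris [2]. They protect against all perturbations of a single departure order that invert only loads at most $b$ positions apart, and show that $3b+3$ columns suffice and $2b+3$ are necessary. Their uncertainty set contains many similar orders, and the width does not depend on the depth. Ours contains a few unrelated orders, and depth becomes decisive. Zhang et al. [3] address execution by multiple robots. Gue [4] relates density to the number of loads that may block a retrieval.

In social choice, Escoffier, Spanjaard, and Tydrichová [5] seek a sparse graph in which every prefix of several rankings is connected. Rong, Li, and Yang [6] extend this to other graph searches. Those works concern the complexity of finding the graph. Here the graph is prescribed and the question is extremal.

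Several classical ideas enter the proofs. Our constructions use the Erdős–Szekeres theorem [7] and a positive-fraction version of it in the spirit of Suk and Zeng [8]. The four-order bound uses the observation, familiar from stabbing numbers [9], that a long path through lattice points crosses some line often. The hard orders in Section VI are the scrambled lexicographic orders of Hajnal and Spencer [10]. Their known property immediately gives a width bound that is doubly exponential in $k$, but that bound does not grow with the depth. The dependence on depth comes from Lemmas 4 and 5, the first of which adapts the combinatorial curvature count of Banchoff [11].

## III. Problem Definition, Notation, Terminology

The grid has $r\ge2$ rows and $c$ columns, and row 1 is the *front*. An *arrangement* assigns the $n$ loads to distinct cells. Unless stated otherwise, $n=rc$. Loads move through empty cells in the four cardinal directions, and enter and leave through the front row. Any move of a stored load other than its retrieval is a *relocation*. An arrangement *satisfies* an order if the loads can be retrieved in that order without relocations.

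**Observation 1** ([1]). *An arrangement can be built in a given arrival order without relocations if and only if it satisfies the reverse order. A full arrangement satisfies an order if and only if every load outside the front row has a neighbor that is earlier in that order.*

**Problem.** Determine the pairs $(r,c)$ for which any $k$ orders, not necessarily distinct, are satisfied by a common full arrangement.

A set of loads *precedes* another in an order if each of its members precedes each member of the other. A *chain* is a sequence of loads that is increasing or decreasing in each of the $k$ orders. The direction may depend on the order.

**Observation 2.** *Any set of more than $(L-1)^{2^{k-1}}$ loads contains a chain of length $L$. A load placed next to both its predecessor and its successor in a chain has an earlier neighbor in every order.*

*Proof.* Sort by the first order and apply the Erdős–Szekeres theorem to each remaining order in turn. The second statement is immediate. ∎

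## IV. The case of three orders

This section builds a full arrangement from narrow, self-sufficient pieces. A *tower of height $h$* is an $h\times4$ array of loads in which every load outside the first row has, for each of the three orders, an earlier neighbor in its own row or the previous row.

Any four loads form a tower of height 1, and deleting the last row of a tower leaves a tower. If one tower precedes another in all three orders, then stacking the second behind the first gives a tower.

**Lemma 1.** *Every set of $N\ge4$ loads contains a tower of height $\lceil N/(768\log N)\rceil$.*

*Proof.* First suppose that $A$ and $B$ have at least $4h$ loads each, that $A$ precedes $B$ in two of the orders, and that $B$ precedes $A$ in the third. We build a tower of height $h$.

As in the first stage of the algorithm of [1], repeatedly remove from $A$ the earliest remaining load in each of the two orders. Each step removes a pair of loads or a single load, so we obtain $h$ pairs or $2h$ singles. In the first case, use the pairs as successive rows, with one column for each order. In the second, place the singles two per row in order of removal. Either way, we get an $h\times2$ array in which every load outside the first row has an earlier neighbor for both orders, in its own row or the previous row.

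Flank this array with two columns from $B$, each sorted by the third order. Every load of $A$ now has a neighbor in $B$ and vice versa, which supplies the missing conditions.

Next consider any set $S$ with $|S|\ge2$. In each order, call its first $\lfloor|S|/2\rfloor$ loads *early* and the others *late*. Let $S^-$ be the loads that are early in all orders, $S^+$ those that are late in all, and $S^0$ the rest. We claim that $S^0$ contains a tower of height $\lfloor|S^0|/24\rfloor$.

Let $S_{ij}$ be the loads that are early in order $i$ and late in order $j$. Each load of $S^0$ lies in two of these six sets, and $|S_{ij}|=|S_{ji}|$. Hence $|S_{ij}|=|S_{ji}|\ge|S^0|/3$ for some $i,j$. The set $S_{ij}$ precedes $S_{ji}$ in order $i$ and follows it in order $j$. Comparing medians in the remaining order, we can keep at least half of each set so that one precedes the other in that order too. The construction above then proves the claim.

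Now split the given $N$ loads recursively, continuing with $S^-$ and $S^+$ and setting $S^0=S$ for singletons. The sets $S^0$ partition the loads, and there are at most $\lceil\log N\rceil+1\le2\log N$ levels. On some level their sizes therefore sum to at least $Z=N/(2\log N)$. The sets on this level can be listed so that each precedes the next in all three orders.

If those with $|S^0|\ge24$ contain at least $Z/2$ loads, stacking their towers gives height at least $Z/96$. Otherwise, at least $Z/48$ of the sets are nonempty. Taking one load from each and placing them in order, four per row, gives height at least $\lfloor Z/192\rfloor$. Since height 1 is always available, we obtain height at least $\max\{1,\lfloor Z/192\rfloor\}\ge Z/384$. ∎

Repeated use of Lemma 1 eventually produces short towers, and the space behind them must be filled. For $1\le w\le4$ and $0\le a\le r$, a *$(w,a)$-bay* is an $r\times(8+w)$ array in which the first $a$ rows of the middle $w$ columns are vacant. This vacant area is its *notch*. All other cells are filled, and every load outside the front row has an earlier neighbor within the bay in each order.

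**Lemma 2.** *There is a multiple of four $N_0=O(r\log r)$ such that any $N_0$ loads contain a $(w,a)$-bay, for any prescribed $w$ and $a$.*

*Proof.* Choose $q=O(r\log r)$ with $q\ge4$ and $q/(768\log q)\ge r$. Let $K=5^4+1$ and $N_0=K^4q$, and divide the loads into $K$ equal groups.

For one order, we can shrink every group by a factor $K$ so that the groups occupy disjoint intervals. Scan the order in consecutive stretches. End a stretch as soon as it contains a $1/K$ fraction of a group not yet served, and serve that group by keeping just those loads. Every unserved group loses less than a $1/K$ fraction per stretch, so all groups are served. Doing this for all three orders leaves groups of size $q$.

Apply Observation 2 to one representative of each group. This gives groups $A_0,\dots,A_5$ that appear in this sequence or its reverse in each order. By Lemma 1, we can build a tower of height $r$ from $A_0$ on the left and one from $A_5$ on the right. Fill the $j$-th middle column, apart from the notch, with loads from $A_j$. Each middle load lies between its left and right neighbors in every order. ∎

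**Algorithm 1.** Starting from $N_0$, define
$$a_i=\min\Big\{r,\Big\lceil \frac{N_{i-1}}{768\log N_0}\Big\rceil\Big\},\qquad N_i=N_{i-1}-4a_i,$$
until $N_J=0$. Each $N_i$ is a nonnegative multiple of four. Assume that $c\ge12J+27$. Then $c-12J$ is a sum of numbers from $\{9,10,11,12\}$, so the grid can be divided into a $(4,a_i)$-bay for each $i\le J$ and some bays without notches.

In the first stage, fill the bays one at a time using Lemma 2. In the second, for $i=1,\dots,J$, extract a tower of height $a_i$ from the remaining loads and place it in the $i$-th notch.

**Theorem 1.** *There is an absolute constant $C$ such that every grid with $r\ge2$ and $c\ge C\log^2r$ is 3-universal.*

*Proof.* The notches have $N_0$ cells in total. At least $N_0$ loads thus remain throughout the first stage, so Lemma 2 applies. Step $i$ of the second stage begins with $N_{i-1}\le N_0$ loads, so Lemma 1 supplies its tower. Every tower starts in the front row, and the condition of Observation 1 holds within each bay and each tower.

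At most $N_0/(4r)=O(\log r)$ steps have $a_i=r$. Every other step multiplies the number of remaining loads by at most $1-1/(192\log N_0)$. Hence $J=O(\log^2r)$. ∎

## V. The case of four orders

One more order makes the width polynomial. The obstruction lies along the three closed sides of the grid.

**Theorem 2.** *A 4-universal grid with $r\ge2$ has $c>r^{1/3}$.*

*Proof.* An order and its reverse exclude $c=1$, so assume $c\ge2$. Let $s=\lceil\sqrt n\rceil$ and identify the loads with distinct points of $\{1,\dots,s\}^2$. Take one order that sorts by the first coordinate, one that sorts by the second, and their two reverses. Suppose that an arrangement satisfies all four.

Let $P$ be the path that runs up the left column, along the back row, and down the right column. It has $2r+c-3$ edges. Fix a coordinate and one of its $s-1$ thresholds, dividing the loads into *low* and *high*. By Observation 1, each low load is joined to the front row by a path of low loads, and likewise for high loads.

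If $e$ edges of $P$ cross the threshold, we can choose $e+1$ loads along $P$ that alternate between low and high. The paths from consecutive ones to the front are disjoint. By planarity, their first cells in the front row appear strictly from left to right. Thus $e\le c-1$.

Every edge of $P$ crosses some threshold, so
$$2r-1\le 2r+c-3\le2(s-1)(c-1)<2c\sqrt{rc}-1.$$
This gives $r<c^3$. ∎

## VI. The general case

### A. Sufficient width

**Theorem 3.** *For $k\ge1$ and $r\ge2$, every grid with $c\ge4(3r)^{2^{k-1}}$ is $k$-universal.*

*Proof.* Write $c=3q+2b$ with $b\in\{0,1,2\}$, so that $q\ge(3r)^{2^{k-1}}$. Divide the grid into $q$ strips of width three and $b$ strips of width two.

Cover each strip of width two by a U-shaped path with both ends in the front row. In each strip of width three, go up the left column, snake down rows $r,\dots,2$ of the other two columns, and step into the front row. This path also has both ends in front, and it misses just one cell, which is a front cell.

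Fill the paths one at a time with chains. Each has at most $3r-1$ cells and at least $q$ loads always remain, so Observation 2 applies. Put the last $q$ loads in the missed cells. Every load outside the front row is adjacent to both of its chain neighbors. ∎

### B. The hard orders

Fix positive integers $M$ and $g$, and identify the loads with distinct binary strings of length $H=Mg$. Give position $i$ the *color* $j\in\{1,\dots,M\}$ with $j\equiv i\pmod M$.

If strings $u$ and $v$ first differ at a position of color $j$, the *label* $\lambda(u,v)$ is $+j$ when $u$ has a 0 there and $-j$ otherwise. Thus $\lambda(v,u)=-\lambda(u,v)$. Labels $a$ and $-a$ are *opposite*.

For $\sigma\in\{\pm1\}^M$, call the labels $\sigma_j j$ *ascending*, and put $u<_\sigma v$ when $\lambda(u,v)$ is ascending. This is the lexicographic order after complementing the positions whose color $j$ has $\sigma_j=-1$. A set of labels is entirely ascending for some $\sigma$ if and only if it has no opposite pair.

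**Lemma 3.** *Let $k\ge43$ and $M=\lfloor2^{k/43-1}\rfloor$. There are $k$ orders of the form $<_\sigma$ with the following property. If a set $V$ of at most four strings contains a string earlier than $u$ in each of these orders, then $\lambda(u,v)=-\lambda(u,v')$ for some $v,v'\in V$.*

*Proof.* Choose $k$ sign vectors independently at random. A fixed set of at most four labels with no opposite pair is entirely ascending for none of them with probability at most $(15/16)^k$. This is less than $(2M)^{-4}$, since $k\ge43\log(2M)$. There are at most $(2M)^4$ such nonempty sets, so some choice handles them all. ∎

We call these the *hard orders*.

### C. Blocked loads in every large square

Write a string of length $H$ in each cell of an $R\times R$ grid, **allowing repetitions**. Let $G$ be the plane graph obtained from the grid graph by adding one diagonal to each bounded face. In this subsection, adjacency and connectivity refer to $G$, and we identify cells with their strings when comparing them.

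For $0\le t\le H$, set $\lambda_t(u,v)=\lambda(u,v)$ if $u$ and $v$ differ within the first $t$ positions, and $\lambda_t(u,v)=0$ otherwise. We use the following terms.

- A *$t$-set* is a nonempty connected set of cells whose strings agree in the first $t$ positions.
- An *exit* of a $t$-set $X$ is a directed edge $(u,v)$ with $u\in X$ and $\lambda_t(u,v)\ne0$. Its *position* is the first position at which $u$ and $v$ differ.
- A $t$-set is *balanced* if two of its exits have opposite labels. It is *rich* if its exits have at least five distinct labels.
- A cell is *balanced* if it is balanced as an $H$-set.

By Lemma 3, a cell with an earlier horizontal or vertical neighbor in each hard order is balanced. Conversely, a balanced cell has a strictly earlier neighbor in $G$ for every $<_\sigma$.

The next two lemmas show that if all non-boundary cells are balanced, then rich sets are both scarce and present everywhere.

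**Lemma 4.** *Suppose that all non-boundary cells are balanced. For each $t$, any family of disjoint rich $t$-sets has at most $20R$ members.*

*Proof.* Partition the cells into maximal $t$-sets. Subdivide each one that contains members of the family into connected parts, each containing exactly one member. Let $p$ be the resulting number of parts. At most $4R$ parts meet the boundary; let $b$ be their number, and call the others *inner*. A part containing a member is rich. Every other part is a maximal $t$-set.

*An inner part $X$ that is a maximal $t$-set is balanced.* Otherwise, choose $\sigma$ making all its exits ascending. An earliest cell of $X$ then has no strictly earlier neighbor, a contradiction.

*The exits of an inner part $X$ lie on one cycle of the dual graph.* Let $O$ be the component of $G-X$ containing the boundary. Given an exit $(u,v)$, choose $\sigma$ with $v<_\sigma u$. Then $v$ precedes all of $X$. Moving repeatedly from $v$ to a strictly earlier neighbor reaches the boundary and avoids $X$, so $v\in O$.

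Both $O$ and its complement are connected. The edges between them, all of which join $X$ to $O$, therefore form a cycle in the planar dual. List them cyclically as $e_1,e_2,\dots$, directed out of $X$. Consecutive edges share a face, and these faces are distinct. They are all triangles, because $X$ avoids the boundary.

Define a metric on the labels and $0$ by $d(\alpha,\alpha)=0$, $d(\alpha,-\alpha)=2$ for $\alpha\ne0$, and $d(\alpha,\beta)=1$ in all other cases. The *turn* of an inner part is the cyclic sum
$$\sum_i d\big(\lambda_t(e_i),\lambda_t(e_{i+1})\big).$$
A balanced part has turn at least 4, by the triangle inequality. A rich part has turn at least 5, since the label changes at least five times. If $q$ inner parts contain members of the family, the total turn is thus at least $4(p-b)+q$.

We bound the same total by assigning each term to its triangle. The value $\lambda_t(u,v)$ depends only on the parts containing $u$ and $v$. A triangle meeting fewer than three parts therefore contributes nothing. The same holds if its three strings agree in the first $t$ positions.

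Otherwise, name its cells $u,v,w$ so that $w$ is the odd one out at the first position where they do not all agree. Then $\lambda_t(u,w)=\lambda_t(v,w)=\alpha\ne0$. With $\beta=\lambda_t(u,v)$, the contributions at $u$, $v$, and $w$ sum to at most
$$d(\beta,\alpha)+d(-\beta,\alpha)+d(-\alpha,-\alpha)=2.$$

Let $\tau$ count the triangles meeting three parts. Put a new vertex in each and join it to the three corners. Contract every part and discard the remaining original edges. The result is a simple bipartite planar graph with $p+\tau$ vertices and $3\tau$ edges. Hence $3\tau\le2(p+\tau)$, that is, $\tau\le2p$.

It follows that $4(p-b)+q\le2\tau\le4p$, so $q\le4b$. The family has at most $q+b\le20R$ members. ∎

**Lemma 5.** *Let $s=16^g$. Every $(2s+1)\times(2s+1)$ square $Q$ of balanced cells contains a rich $t$-set for some $t\in\{0,M,\dots,(g-1)M\}$.*

*Proof.* Suppose not. Define the *margin* of a cell as $s$ minus its $\ell_\infty$-distance from the center of $Q$. Cells of nonnegative margin lie in $Q$, and the margins of adjacent cells differ by at most one. We prove the following for $j=0,\dots,g$:

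$(\ast)$ *Every cell of margin at least $16^j$ lies in a balanced $(H-jM)$-set of at most $16^j$ cells.*

For $j=g$, this puts the center in a balanced $0$-set. That is a contradiction, since a $0$-set has no exits.

For $j=0$, take the cell itself. Assume $(\ast)$ for some $j<g$, let $t=H-(j+1)M$, and fix a cell $v$ of margin at least $16^{j+1}$. Let $X$ be the largest $t$-set inside $Q$ that contains $v$.

Call a position $i\in\{t+1,\dots,t+M\}$ *active* if its color is that of some exit of the $t$-set $X$. These $M$ positions have distinct colors and $X$ is not rich, so at most four are active. Put $z_{t+M}=16^j$. Let $z_{i-1}=2z_i$ if $i$ is active, and $z_{i-1}=z_i$ otherwise. Then $z_t\le16^{j+1}$.

We show, for $i=t+M$ down to $t$, that every $u\in X$ of margin at least $z_i$ lies in a balanced $i$-set of at most $z_i$ cells. The first case is $(\ast)$ for $j$. The last, applied to $v$, gives $(\ast)$ for $j+1$.

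To pass from $i$ to $i-1$, let $u\in X$ have margin at least $z_{i-1}$. Take a balanced $i$-set $T\ni u$ of at most $z_i$ cells. It lies in $Q$, and hence in $X$. Let $e$ and $e'$ be exits of $T$ with labels $\alpha$ and $-\alpha$. If both have position less than $i$, then $T$ is already a balanced $(i-1)$-set.

Otherwise, say that $e=(y,y')$ has position $i$. All exits of $T$ at position $i$ have the same label, because the strings of $T$ share their $i$-th bit. So $e'$ has an earlier position of the same color, which is at most $i-M\le t$. Thus $e'$ is an exit of $X$, position $i$ is active, and $z_{i-1}=2z_i$.

The cell $y'$ has margin at least $z_i$ and agrees with $y$ in the first $i-1\ge t$ positions, so it belongs to $X$. It therefore lies in a balanced $i$-set $T'$ of at most $z_i$ cells. The union $T\cup T'$ is an $(i-1)$-set of at most $z_{i-1}$ cells, and it remains to check that it is balanced.

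Take two opposite exits of $T'$. If both have position less than $i$, we are done. If one has position $i$, its label is $-\alpha$, since $T$ and $T'$ differ in the $i$-th bit. The other then has label $\alpha$ and position less than $i$. Together with $e'$, it makes $T\cup T'$ balanced. ∎

**Proposition 1.** *If $R=2^{16g}$, then some non-boundary cell is not balanced, whatever the value of $M$.*

*Proof.* Suppose otherwise, and let $s=16^g$, so that $R=s^4$. The non-boundary cells contain
$$\Big\lfloor\frac{s^4-2}{2s+1}\Big\rfloor^2\ge\frac{s^6}{9}$$
disjoint squares of side $2s+1$. By Lemma 5, each contains a rich $t$-set for one of $g$ values of $t$. Lemma 4 gives $s^6/9\le20gs^4$, that is, $256^g\le180g$. This is false for every $g\ge1$. ∎

### D. Necessary width

**Theorem 4.** *For $k\ge43$ and $r\ge2$, a $k$-universal grid has $c>r^{E-1}$, where $E=2^{k/43-7}$.*

*Proof.* Take $M$ as in Lemma 3. Since $M/32\ge E$, it suffices to show that $rc>r^{M/32}$.

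Suppose first that $r<2^{16}$. If $rc\le2^M$, use the hard orders with $g=1$. Each color occurs at only one position, so no two labels $\lambda(u,v)$ and $\lambda(u,v')$ are opposite. By Lemma 3, any load in the second row violates Observation 1. Hence $rc>2^M>r^{M/16}$.

Now let $r\ge2^{16}$. Put $g=\lfloor(\log r)/16\rfloor\ge(\log r)/32$ and $R=2^{16g}\le r$. If $rc\le2^{Mg}$, assign distinct strings to the loads and take an arrangement that satisfies the hard orders.

Unfold this arrangement by reflecting it in its side columns. Precisely, let $f(1),f(2),\dots$ be the periodic sequence $1,2,\dots,c,c-1,\dots,2,1,2,\dots$, with $f\equiv1$ if $c=1$. In cell $(i,j)$ of an $R\times R$ grid, write the string of the load at $(i,f(j))$.

Each non-boundary cell now holds a copy of a load outside the front row, and is adjacent to copies of all that load's neighbors. By Observation 1 and Lemma 3 it is balanced, contradicting Proposition 1. Hence $rc>2^{Mg}\ge r^{M/32}$. ∎

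**Corollary 1.** *Let $k\ge4$ and $r\ge2$. Every grid with $c\ge r^{2^{k+1}}$ is $k$-universal, and no grid with $c\le r^{2^{k/43-9}}$ is. No grid with $c\le r$ is 344-universal.*

*Proof.* The first claim follows from Theorem 3, since $4(3r)^{2^{k-1}}\le r^{2+3\cdot2^{k-1}}\le r^{2^{k+1}}$. For the second, the exponent is $E/4$. If $E\le4/3$, apply Theorem 2. Otherwise $k\ge43$ and $E-1\ge E/4$, so apply Theorem 4. Finally, $k=344$ gives $E=2$. ∎

## VII. Density and relocations in square grids

Since a square cannot always be filled, it is natural to ask how much must be given up. Let $N_k(m)$ be the largest $n$ such that any $k$ orders of $n$ loads are satisfied by a common arrangement in the $m\times m$ grid. Adjacency again refers to the four cardinal directions.

**Theorem 5.** *The following hold, with absolute implied constants and for all sufficiently large $m$.*

*(a) For every $k\ge1$, we have $m^2-N_k(m)=O(m^{2-2^{-k}})$.*

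*(b) For $k\ge344$ and $\varepsilon=2^{8-k/43}$, we have $m^2-N_k(m)=\Omega(m^{2-\varepsilon})$.*

*(c) For the same $k$ and $\varepsilon$, there are $k$ orders of $m^2$ loads such that every arrangement needs $\Omega(m^{2-\varepsilon}/k)$ relocations for one of them.*

*Parts (b) and (c) remain true if all four sides of the grid are open.*

*Proof.* (a) Let $L=\lfloor m^{2^{-k}}\rfloor$. Keep columns $1,L+2,2L+3,\dots$ empty as aisles, and leave any columns beyond the last aisle empty too. This takes at most $m/(L+1)+L+1=O(m^{1-2^{-k}})$ columns. For large $m$, at least $\sqrt m$ columns remain.

Fill each horizontal segment between two aisles with a chain of length $L$, leaving the front row until last and filling it arbitrarily. Observation 2 applies because at least $\sqrt m$ loads remain until then. In every order, each load outside the front row is next to an aisle or to an earlier load, so it can be retrieved.

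(b, c) Take $M\ge128$ as in Lemma 3, and let $g=\lceil2\log m/M\rceil$. There are enough strings for $m^2$ loads, and $R=2^{16g}\le2^{16}m^{32/M}$. The grid contains $\lfloor m/R\rfloor^2=\Omega(m^{2-64/M})$ disjoint $R\times R$ squares, and $64/M\le\varepsilon$.

By Proposition 1 and Lemma 3, each of these squares that is full contains, away from its boundary, a load that precedes all four of its neighbors in some hard order. This load cannot move until one of those neighbors has been relocated. Avoiding relocations thus requires an empty cell in every square, which proves (b). At full capacity, one order accounts for at least a $1/k$ fraction of the squares, which proves (c). ∎

By (a), the density $N_k(m)/m^2$ tends to $1$ whenever $k\le\log\log m-\omega(1)$. Asymptotically more than $\log\log m$ orders are already as costly as having no information at all.

**Proposition 2.** *If $k/\log\log m\to\infty$, then $N_k(m)/m^2\to2/3$.*

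*Proof.* The 1-deep aisle arrangement [1], [4] satisfies every order and has density $2/3-o(1)$.

For the converse, fix an integer $D\ge1$ and use strings with $g=1$ and $M=\lceil2\log m\rceil$. Repeat the union bound of Lemma 3 with $8D+4$ in place of four. It gives $O_D(\log M)\le k$ orders such that each load precedes any $8D+4$ other loads in at least one of them. Suppose that an arrangement of $n$ loads satisfies these orders.

Call a component of empty cells *small* if it has at most $D$ cells and misses the front row. A connected set of $e$ cells has at most $2e+2$ neighboring cells. If a load outside the front row touches only small components, or none, then it forms with them a connected set of at most $4D+1$ cells. This set is enclosed by at most $8D+4$ loads, so the load is blocked in some order.

Every load outside the front row must therefore touch a component that is not small. There are at most $m^2/D+m$ such components, whence
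$$n\le m+2(m^2-n)+2(m^2/D+m).$$
Thus $n\le\frac23(1+1/D)m^2+m$, and $D$ was arbitrary. ∎

## VIII. Discussion and conclusion

The depth-independent guarantee of [1] does not extend to four orders. One additional departure plan can be accommodated with polylogarithmic width, but a second already forces polynomial width in the worst case. Beyond that, the exponent itself grows exponentially with the number of plans. For a designer, the more useful message may be Theorem 5(a): any fixed number of plans can be served in a large square grid by giving a vanishing fraction of the floor to aisles.

Two gaps remain. We do not know whether a constant number of columns suffices for three orders. For large $k$, we determine the exponent of $r$ only to lie between $2^{k/43-9}$ and $2^{k+1}$. Finally, the proofs of Theorems 2 and 4 both rely on planarity, so it would be interesting to know whether three-dimensional storage can serve any fixed number of orders through an opening of constant size.

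## References

[1] T. Geft, K. Bekris, and J. Yu, "Fully packed and ready to go: High-density, rearrangement-free, grid-based storage and retrieval," arXiv:2505.22497, 2025.

[2] T. Geft, W. Zhang, J. Yu, and K. Bekris, "Robust out-of-order retrieval for grid-based storage at maximum capacity," arXiv:2601.19144, 2026.

[3] W. Zhang, T. Geft, J. Yu, and K. Bekris, "Complete, scalable, and robust prioritized planning for multi-robot ordered storage and retrieval at maximum capacity," arXiv:2608.07734, 2026.

[4] K. R. Gue, "Very high density storage systems," *IIE Transactions*, vol. 38, 2006.

[5] B. Escoffier, O. Spanjaard, and M. Tydrichová, "Recognizing single-peaked preferences on an arbitrary graph: Complexity and algorithms," in *Proc. SAGT*, 2020.

[6] G. Rong, X. Li, and Y. Yang, "When graph traversal meets structured preferences: Unified framework and complexity results," arXiv:2605.04701, 2026.

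[7] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Mathematica*, vol. 2, 1935.

[8] A. Suk and J. Zeng, "A positive fraction Erdős–Szekeres theorem and its applications," arXiv:2112.01750, 2021.

[9] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete & Computational Geometry*, vol. 4, 1989.

[10] J. Spencer, "Minimal scrambling sets of simple orders," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 22, 1971/72.

[11] T. Banchoff, "Critical points and curvature for embedded polyhedra," *Journal of Differential Geometry*, vol. 1, 1967.
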